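# Multi-Objective Meta Learning of an Initialization: Collapse and Lower Bounds for Strongly Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Objective Meta Learning (MOML) unrolls $K$ lower-level gradient steps and applies the Multiple Gradient Descent Algorithm (MGDA) to $m$ objectives. Ye et al. (2021) proved that the unrolled Pareto sets converge to the exact one, under a strict convexity assumption that fails when the meta parameter is only an initialization. We analyze this case for a smooth strongly convex task, under genericity conditions on its Hessian and on the objective gradients. As $K\to\infty$, the normalized MGDA direction retains only an index $r\le m$ and a sign from the objectives. The same two data determine inner and outer bounds on the limiting Pareto set. For a quadratic task on a ball, the limit is a hemisphere of dimension $r-1$, and we find the exact convergence rate. For independent gradients with symmetric densities, $r-1$ is $\mathrm{Binomial}(m-1,1/2)$. Finally, when $r\ge2$ and a curvature condition holds, MOML on a small ball needs $\Omega((\rho_1/\rho_r)^K)$ outer iterations, with any step sizes, to obtain a fixed fraction of the attainable common improvement. Here $\rho_1>\rho_2>\cdots$ are the lower-level contraction factors. This order is attained.

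## 1 Introduction

A meta learner often has several goals, such as accuracy and robustness. Ye et al. (2021) model this as a bi-level problem with a vector-valued Upper-Level (UL) objective $\varphi$. Their MOML algorithm replaces the Lower-Level (LL) problem by $K$ gradient steps and runs MGDA on the resulting objective $\varphi_K$. Their Theorem 2, which we call the *consistency theorem*, states that the Pareto sets of $\varphi_K$ converge to that of $\varphi$. It assumes, among other things, a unique LL solution, convex components of $\varphi_K$, and strictly convex components of $\varphi$.

Their first application learns an initialization, as in MAML (Finn et al., 2017). A unique LL solution does not depend on the initialization, so in this application $\varphi$ is constant and the theorem does not apply. The unrolled problem still has a trade-off for every finite $K$. The objective values flatten as $K$ grows, but Pareto sets and normalized descent directions are unaffected by rescaling. One might therefore expect a rescaled consistency theorem in which the trade-off survives.

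We show that generically almost none of it survives. Consider one smooth strongly convex task, under the genericity conditions of Section 4.1, and order the LL modes from slowest to fastest. Let $r$ be the least number of leading modes that suffices to improve all objectives at once. Mode $r$ must then be moved in a definite direction $s\in\{\pm1\}$. We call $(r,s)$ the *type* of the objectives. There are $2m$ types.

This paper makes four contributions.

- We enclose the limits of the Pareto sets between two sets that depend on the objectives only through their type. For almost every feasible ball, the two sets agree on almost every level set of the first $r-1$ modes.
- For a quadratic task on a ball, we identify the limit as an $(r-1)$-dimensional hemisphere and prove matching bounds on the rate. For independent gradients with symmetric densities, the expected dimension is $(m-1)/2$.
- We prove that the normalized MGDA direction converges to one of $2m$ vector fields determined by the LL problem.
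- For $C^2$ objectives with $r\ge 2$, under a curvature condition and on a small ball, we prove a tight lower bound on the number of outer iterations that is exponential in $K$.

The results are asymptotic in $K$, with constants that depend on the instance. They do not contradict the consistency theorem, and they do not cover the nonconvex, few-step experiments of Ye et al.

## 2 Related Work

### 2.1 Meta Learning

Franceschi et al. (2018) proved consistency of unrolling for one objective. Rajeswaran et al. (2019) pointed out that dependence on the initialization fades along long inner loops. Ji et al. (2022) give stationarity rates for multi-step MAML, and Zhang and Razaviyayn (2026) do so for general scalar unrolled objectives. Closest in spirit is the work of Collins et al. (2020), who show that MAML favors hard tasks in linear regression. For $r=1$, our limit is a similar power-iteration effect. The case $r\ge2$ arises only when objectives conflict.

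### 2.2 Multi-Objective Optimization

MGDA is studied by Fliege and Svaiter (2000) and Désidéri (2012). The consistency theorem builds on the stability theory of Lucchetti and Miglierina (2004). Later bi-level methods, including gMOBA (Yang et al., 2024) and FORUM (Ye et al., 2024), guarantee stationarity for the exact problem without a convex upper level. In our setting every initialization is optimal for the exact problem, so those guarantees do not distinguish between initializations.

Svaiter (2018) proved sharp Hölder continuity of the MGDA direction. Continuity does not identify our limit, because for $r\ge2$ the direction is exponentially smaller than each gradient. MGDA is one of several non-conflicting aggregation rules (Hu et al., 2026), and under a stronger curvature condition our lower bound covers all such rules. Its mechanism, that straight steps drift off a curved level set, is related to the effect described by Maratos (1978).

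We use the linearization theorems of Hartman (1960) and Sternberg (1957), their global extension as in Lan and Mezić (2013), and the counting argument of Wendel (1962) and Cover (1965). We know of no earlier description of the limiting Pareto sets or MGDA directions in this setting.

## 3 MOML with a Learned Initialization

### 3.1 Notations and Terminologies

Vector inequalities are componentwise, and $x<y$ means strict inequality in every component. The symbols $x_{<r}$, $x_{\le r}$ and $x_{>r}$ select coordinates of a vector or columns of a matrix. The probability simplex in $\mathbb R^m$ is $\Delta$.

The feasible set $\mathcal A\subset\mathbb R^n$ is nonempty and compact. The Pareto set $\mathrm{Eff}\,g$ consists of the $\alpha\in\mathcal A$ for which no $\beta\in\mathcal A$ satisfies $g(\beta)\le g(\alpha)$ and $g(\beta)\ne g(\alpha)$. Such points are called efficient. Appendix A defines the set limits $\mathrm{Li}$ and $\mathrm{Ls}$ and the Hausdorff distance $d_H$.

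### 3.2 Formulation

Let $f:\mathbb R^p\to\mathbb R$ be the LL loss, $F:\mathbb R^p\to\mathbb R^m$ the UL objectives, and $\iota:\mathbb R^n\to\mathbb R^p$ an affine initialization map. Define
$$\mathcal T(\omega)=\omega-\mu\nabla f(\omega),\qquad \varphi_K(\alpha)=F(\mathcal T^K(\iota(\alpha))).$$
A single task has $\iota=\mathrm{id}$. For a finite batch of tasks, $f$ is a sum of losses in separate variables and $\iota(\alpha)=(\alpha,\dots,\alpha)$.

Let $d_K(\alpha)$ be the point of least norm in the convex hull of $\nabla\varphi_{K,1}(\alpha),\dots,\nabla\varphi_{K,m}(\alpha)$. The MOML iteration, with arbitrary step sizes, is
$$\alpha_{t+1}=\alpha_t-\nu_t d_K(\alpha_t),\qquad \nu_t\ge0. \tag{1}$$
Call a sequence *conflict-free* if $D\varphi_K(\alpha_t)(\alpha_{t+1}-\alpha_t)\le0$ for all $t$. Every run of (1) is conflict-free, since $\langle\nabla\varphi_{K,i},d_K\rangle\ge\|d_K\|^2$.

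## 4 Analysis

All proofs for this section are in Appendix B.

### 4.1 Modes and Types

**Assumption 1.** The function $F$ is $C^1$. The function $f$ is $C^3$, with $\sigma I\preceq\nabla^2f\preceq LI$ for some $\sigma>0$, and $0<\mu<1/L$. Moreover $p>m$, and the $m+1$ smallest eigenvalues of $\nabla^2 f$ at the minimizer $\omega^*$ are distinct.

Choose orthonormal coordinates in which $\omega^*=0$ and
$$D\mathcal T(0)=\Lambda=\mathrm{diag}(\rho_1,\dots,\rho_p),\qquad 1>\rho_1>\dots>\rho_{m+1}\ge\dots\ge\rho_p>0.$$
When $\iota=\mathrm{id}$, we use the same coordinates for $\alpha$. Put $C=DF(0)$.

**Assumption 2.** Every square submatrix of $C_{\le m+1}$ is nonsingular.

This excludes only a null set of matrices.

**Lemma 1.** *Under Assumption 2, there is a least $r\in\{1,\dots,m\}$ for which $C_{\le r}v<0$ has a solution. The only solution of $C_{<r}u\le0$ is $u=0$. There is a sign $s$ such that every nonzero solution of $C_{\le r}v\le0$ has $sv_r>0$.*

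The pair $(r,s)$ is the *type* of $F$.

**Lemma 2.** *Under Assumption 1, there is a $C^1$ diffeomorphism $\psi$ of $\mathbb R^p$ with $\psi(0)=0$, $D\psi(0)=I$ and $\psi\circ\mathcal T=\Lambda\psi$. On bounded sets, $\mathcal T^K$ and its first two derivatives are $O(\rho_1^K)$. The component $\psi_1$ is $C^2$, and*
$$\partial_j\partial_k\psi_1(0)=-\frac{\mu\,\partial_1\partial_j\partial_kf(0)}{\rho_1-\rho_j\rho_k}. \tag{2}$$

Fix one such $\psi$, taking $\psi=\mathrm{id}$ when $f$ is quadratic. The *modes* are the components of $z=\psi\circ\iota$. They do not depend on $F$.

**Assumption 3.** The gradients $\nabla z_1,\dots,\nabla z_r$ are linearly independent at every point of $\mathcal A$.

This holds automatically when $\iota=\mathrm{id}$.

### 4.2 Convergence Analysis

Call a level set of $z_{<r}$ a *fiber*. For $r=1$ the only fiber is the whole space. Define
$$S^-=\{\alpha\in\mathcal A:\ sz_r(\beta)<sz_r(\alpha)\text{ for all }\beta\in\mathcal A\setminus\{\alpha\}\text{ in the fiber of }\alpha\},$$
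$$S^+=\{\alpha\in\mathcal A:\ sz_r(\beta)\le sz_r(\alpha)\text{ for all }\beta\in\operatorname{int}\mathcal A\text{ in the fiber of }\alpha\}.$$
Both sets depend on $F$ only through its type.

**Theorem 1.** *Under Assumptions 1–3,*
$$S^-\subseteq\mathrm{Li}\,\mathrm{Eff}\,\varphi_K\subseteq\mathrm{Ls}\,\mathrm{Eff}\,\varphi_K\subseteq S^+\subseteq\partial\mathcal A.$$

No convexity of $F$ or $\mathcal A$ is needed. Since $\mathrm{Eff}\,\varphi=\mathcal A$, consistency of the Pareto sets fails for every such instance in which $\mathcal A$ has interior. The next result shows how closely the two bounds agree.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\iota=\mathrm{id}$, and $\mathcal A$ is the closed ball with center $a$ and radius $R>0$.*

1. *For almost every $(a,R)$ and almost every $u\in z_{<r}(\mathcal A)$, the sets $S^-$ and $S^+$ meet the fiber $\{z_{<r}=u\}$ in the same single point.*
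2. *If $f$ is quadratic, or if $\psi$ is $C^2$ and $R$ is small enough given $a$, then $S^-=S^+$. This set is the limit of $\mathrm{Eff}\,\varphi_K$, and it is homeomorphic to a closed ball of dimension $r-1$.*

By Sternberg (1957), $\psi$ can be chosen $C^\infty$ if $f$ is $C^\infty$ and no $\rho_j$ is a product of two or more of the $\rho_i$, with repetitions allowed.

**Theorem 3.** *In the setting of Theorem 2, let $f$ be quadratic. The limit is the hemisphere*
$$S=\{a+Ru:\ \|u\|=1,\ u_{>r}=0,\ su_r\ge0\},$$
*and*
$$d_H(\mathrm{Eff}\,\varphi_K,S)=\Theta(\theta^K),\qquad\theta=\max\Big\{\frac{\rho_r}{\rho_{r-1}},\frac{\rho_{r+1}}{\rho_r}\Big\}.$$
*The first ratio is omitted when $r=1$.*

The rate is set by ratios of neighboring contraction factors. It can be arbitrarily close to $1$ even when the LL rate $\rho_1$ is close to $0$.

All types occur, and their frequencies can be computed exactly.

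**Theorem 4.** *Fix $f$ and $\mu$ as in Assumption 1. Suppose that the gradients $\nabla F_i(\omega^*)$ are independent and that each has a density symmetric about the origin. Then Assumption 2 holds almost surely, and the type equals $(r,s)$ with probability $2^{-m}\binom{m-1}{r-1}$.*

### 4.3 The Gradient-based Algorithm

Let $X_r(\alpha)$ be the component of $\nabla z_r(\alpha)$ orthogonal to $\nabla z_1(\alpha),\dots,\nabla z_{r-1}(\alpha)$.

**Theorem 5.** *Under Assumptions 1–3, the number*
$$\kappa=\min\{-s(C^\top\gamma)_r:\ \gamma\in\Delta,\ (C^\top\gamma)_{<r}=0\}$$
*is positive, and $-\rho_r^{-K}d_K\to\kappa sX_r$ uniformly on $\mathcal A$.*

Each gradient has norm $\Theta(\rho_1^K)$, whereas $d_K$ has norm $\Theta(\rho_r^K)$. The next theorem shows that larger steps cannot make up this difference when $z_1$ is curved. Define the common improvement, its best value, and the ratio of the two scales by
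$$g_K(\alpha)=\min_i\big(\varphi_{K,i}(\alpha_0)-\varphi_{K,i}(\alpha)\big),\qquad g_K^*=\max_{\mathcal A}g_K,\qquad\tau_K=(\rho_r/\rho_1)^K.$$

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold, $F$ is $C^2$, $\iota=\mathrm{id}$, $r\ge2$, and*
$$X_r(\alpha_0)^\top\nabla^2z_1(\alpha_0)X_r(\alpha_0)\ne0. \tag{3}$$
*Let $\mathcal A$ be a sufficiently small ball centered at $\alpha_0$. Then $g_K^*=\Theta(\rho_r^K)$, and there are $b,B>0$ such that the following hold for all large $K$.*

1. *Every run of (1) that stays in $\mathcal A$ satisfies $g_K(\alpha_T)\le BT\tau_Kg_K^*$ for all $T$.*
2. *For a suitable constant step size and all $T\le b/\tau_K$, the run stays in $\mathcal A$ and satisfies $g_K(\alpha_T)\ge bT\tau_Kg_K^*$.*
3. *If $\nabla^2z_1(\alpha_0)$ is definite on $\ker Dz_{<r}(\alpha_0)$, then the bound in part 1 holds for every conflict-free sequence in $\mathcal A$ starting at $\alpha_0$.*

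By (2) and continuity, condition (3) holds for all $\alpha_0$ near $\omega^*$ whenever the single derivative $\partial_1\partial_r^2f(\omega^*)$ is nonzero.

## 5 Use Cases

Throughout this section, $\iota=\mathrm{id}$.

### 5.1 Few-Shot Learning with Two Objectives

Let $F_1$ be a query loss and $F_2$ a robustness loss, and suppose that Assumptions 1 and 2 hold. The MAML direction for $F_1$ alone becomes parallel to $X_1$.

If $C_{11}C_{21}>0$, then $r=1$, and MOML has the same limiting direction as MAML. Otherwise $r=2$, and the limiting direction is parallel to $X_2$. So the angle between the two updates tends to $0$ or $\pi/2$, and no other limit is possible.

### 5.2 Least Squares

Let $f$ be a noiseless least-squares loss satisfying Assumption 1, with Hessian $H$. Let the $F_i$ be least-squares losses for the same regression vector, with independent nondegenerate centered Gaussian label noise. Take all design matrices to have full column rank, and let $\mathcal A$ be a ball.

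Every component of $\varphi_K$ is strongly convex, and Theorems 3 and 4 apply. The limiting Pareto set has expected dimension $(m-1)/2$. It has the full dimension $m-1$ with probability $2^{1-m}$.

The collapse also limits the rate in the consistency theorem itself. Fix a sample satisfying Assumption 2. Add $\frac\lambda2\|\omega-\alpha\|^2$ to the LL loss, where $0<\lambda<1/\mu-L$, and denote the new objectives by $\varphi^\lambda_K$ and $\varphi^\lambda$. Their components are strongly convex, $F$ is Lipschitz on a ball containing all iterates, and each LL step contracts by a factor of at most $\rho_1$. Thus the consistency theorem applies for every $\lambda$. Nevertheless,
$$\liminf_{K\to\infty}\ \sup_\lambda\ d_H(\mathrm{Eff}\,\varphi_K^\lambda,\mathrm{Eff}\,\varphi^\lambda)>0. \tag{4}$$

To prove (4), fix $K$ and let $\lambda\to0$. Efficient points are the unique minimizers of weighted sums, which depend continuously on the weights and on $\lambda$. Hence $\mathrm{Eff}\,\varphi^\lambda_K\to\mathrm{Eff}\,\varphi_K$. The exact LL solution is $\lambda(H+\lambda I)^{-1}\alpha$, so $(\varphi^\lambda(\alpha)-F(0))/\lambda\to CH^{-1}\alpha$ uniformly. The minimizer of the first component of $\varphi^\lambda$ is efficient and tends to $a-RH^{-1}c/\|H^{-1}c\|$, where $c=\nabla F_1(0)$. This point lies outside $S$ because $c_{m+1}\neq0$. Theorem 3 now gives (4).

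### 5.3 A Hard Instance for All Conflict-Free Methods

Let $p>m\ge2$ and $\mu=1$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near the origin. Set
$$f(\omega)=\frac12\sum_j(1-2^{-j})\omega_j^2-\chi(\omega/\delta)\,\omega_1\sum_{j\ge2}\omega_j^2,\qquad F_i(\omega)=\frac12\|\omega-\xi_i\|^2.$$
The second term of $f$ has Hessian $O(\delta)$. For small $\delta$, Assumption 1 therefore holds with $L/\sigma\le3$ and $\rho_j=2^{-j}$. By Theorem 4, we can choose the $\xi_i$ so that Assumption 2 holds and $r=m$. By (2), $\nabla^2z_1(0)$ is positive definite on $e_1^\perp$.

Part 3 of Theorem 6 applies at $\alpha_0=0$. Every conflict-free method that stays in a small ball around $0$ needs $\Omega(2^{(m-1)K})$ iterations to obtain a fixed fraction of $g_K^*$.

## 6 Conclusions

For a generic strongly convex task, deep unrolling from a learned initialization retains only the type of the objectives in the limiting MGDA direction. The same holds for the limiting Pareto set in the cases of Theorem 2(2), and for its enclosing sets in general. Conflict along the slowest mode, together with curvature, makes the outer iteration exponentially slow in $K$. Repeated leading eigenvalues, continuous task distributions and non-unique LL solutions are not treated here.

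# Appendix

## A Additional Definitions

For nonempty sets $E_K\subseteq\mathcal A$, the Kuratowski–Painlevé limits are
$$\mathrm{Li}\,E_K=\{x:\operatorname{dist}(x,E_K)\to0\},\qquad\mathrm{Ls}\,E_K=\{x:\liminf_K\operatorname{dist}(x,E_K)=0\}.$$
Both are closed, and the sequence converges when they coincide. The Hausdorff distance is
$$d_H(E,E')=\max\Big\{\sup_{x\in E}\operatorname{dist}(x,E'),\ \sup_{x\in E'}\operatorname{dist}(x,E)\Big\}.$$

We say that $\beta$ *weakly dominates* $\alpha$ if $\varphi_K(\beta)\le\varphi_K(\alpha)$. Every $\alpha\in\mathcal A$ is weakly dominated by an efficient point: minimize $\sum_i\varphi_{K,i}$ over the compact set of points of $\mathcal A$ that weakly dominate $\alpha$.

## B Proofs of Results in Section 4

The letters $b$ and $B$ denote positive constants, independent of $K$ and $T$, whose values may change between occurrences.

### B.1 Auxiliary Results

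**Proof of Lemma 1.** Since $C_{\le m}$ is invertible, $r$ exists. Suppose that $u\ne0$ and $C_{<r}u\le0$. Any $r-1$ rows of $C_{<r}$ are independent. So at most $r-2$ rows vanish on $u$, and there is a vector $u'$ on which all these rows equal $-1$. Then $C_{<r}(u+\varepsilon u')<0$ for small $\varepsilon>0$, contradicting the minimality of $r$.

Take $v^\circ$ with $C_{\le r}v^\circ<0$. By minimality $v^\circ_r\ne0$. Let $s$ be its sign, and let $v\neq0$ satisfy $C_{\le r}v\le0$. The first paragraph excludes $v_r=0$. If $sv_r<0$, then for some $t>0$ the vector $v+tv^\circ$ is a strict solution with last coordinate zero, which is impossible. ∎

**Proof of Lemma 2.** Hartman's theorem states that a local $C^{1,1}$ diffeomorphism of $\mathbb R^p$ fixing $0$, whose derivative there has spectral radius below $1$, is locally $C^1$ conjugate to that derivative (Hartman, 1960; Newhouse, 2017, Theorem 1.3).

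The map $\mathcal T$ is a contraction. It is also a $C^2$ diffeomorphism of $\mathbb R^p$, being the gradient of the strongly convex function $\frac12\|\omega\|^2-\mu f$. Let $\psi^0$ be a local conjugacy on a ball $V$ centered at $0$. The matrix $D\psi^0(0)$ commutes with $\Lambda$, so we may normalize it to $I$. On $\mathcal T^{-k}V$, set $\psi=\Lambda^{-k}\psi^0\circ\mathcal T^k$. These diffeomorphisms extend one another, and both their domains and their images exhaust $\mathbb R^p$. This defines $\psi$.

The remaining claims follow by a standard argument (compare Kvalheim and Revzen, 2021). Work on a ball centered at $0$, which $\mathcal T$ preserves. The identity $\mathcal T^K=\psi^{-1}\circ\Lambda^K\psi$ shows that $\mathcal T^K$ and $D\mathcal T^K$ are $O(\rho_1^K)$. By the chain rule,
$$\|D^2\mathcal T^K\|\le B\sum_{k<K}\rho_1^{K-1-k}\rho_1^{2k}=O(\rho_1^K).$$

The $C^2$ function $q(\omega)=\mathcal T(\omega)_1-\rho_1\omega_1$ and its gradient vanish at $0$. Hence $\|q\circ\mathcal T^k\|_{C^2}=O(\rho_1^{2k})$, and
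$$\rho_1^{-K}\mathcal T^K(\omega)_1=\omega_1+\sum_{k<K}\rho_1^{-k-1}q(\mathcal T^k\omega)$$
converges in $C^2$. The limit is $\psi_1$, because $\rho_1^K\psi_1(\omega)=\psi_1(\mathcal T^K\omega)=\mathcal T^K(\omega)_1+o(\rho_1^K)$. Differentiating $\psi_1\circ\mathcal T=\rho_1\psi_1$ twice at $0$ gives (2). ∎

Except in Section B.5, we now take $s=1$, by reflecting coordinate $r$ if necessary. Fix $v\in\mathbb R^p$ with
$$Cv<0,\qquad v_r=1,\qquad v_{>r}=0.$$
If $r\ge2$, a small perturbation also gives $v_{r-1}\ne0$.

Put $G=F\circ\psi^{-1}$, so that $\varphi_K(\alpha)=G(\Lambda^Kz(\alpha))$ and $DG(0)=C$. Let $C_K(\alpha,\beta)$ be the average of $DG$ over the segment from $\Lambda^Kz(\alpha)$ to $\Lambda^Kz(\beta)$. Then $C_K\to C$ uniformly on $\mathcal A\times\mathcal A$, and
$$\varphi_K(\beta)-\varphi_K(\alpha)=C_K(\alpha,\beta)\Lambda^K\big(z(\beta)-z(\alpha)\big),\qquad D\varphi_K(\alpha)=C_K(\alpha,\alpha)\Lambda^KDz(\alpha). \tag{5}$$
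The next lemma needs no rate for $C_K\to C$. This matters because the nonlinear terms of $G$ can be much larger than $\rho_r^K$.

**Lemma 3.** *For all $C'$ close enough to $C$ and all $K\ge0$, the inequality $C'\Lambda^Kw\le0$ implies*
$$\|\Lambda^Kw\|\le B\rho_r^K\|w\|,\qquad w_r\ge-B(\rho_{r+1}/\rho_r)^K\|w\|.$$
*In particular, $|w_j|\le B(\rho_r/\rho_j)^K\|w\|$ for $j<r$.*

**Proof.** There is $\eta>0$ such that, whenever $\|C'-C\|\le\eta$ and $C'x\le0$,
$$x_r\ge\eta\|x\|\quad\text{or}\quad\|x_{>r}\|\ge\eta\|x\|.$$
Otherwise compactness gives a unit vector $x$ with $Cx\le0$, $x_{>r}=0$ and $x_r\le0$, contrary to Lemma 1.

Take $x=\Lambda^Kw$. Either alternative gives $\eta\|x\|\le\rho_r^K\|w\|$. If $w_r<0$, the second alternative holds, and $\eta\rho_r^K|w_r|\le\|x_{>r}\|\le\rho_{r+1}^K\|w\|$. ∎

### B.2 Proof of Theorem 1

Let $\alpha\in S^-$, and choose efficient points $\beta_K$ that weakly dominate $\alpha$. Apply (5) and Lemma 3 to the bounded vectors $z(\beta_K)-z(\alpha)$. Every cluster point $\beta$ of $(\beta_K)$ lies in the fiber of $\alpha$ and has $z_r(\beta)\ge z_r(\alpha)$. Thus $\beta=\alpha$, and $\alpha\in\mathrm{Li}\,\mathrm{Eff}\,\varphi_K$.

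Next, suppose that efficient points $\alpha_K$ converge along a subsequence to $\alpha\notin S^+$. Some $\beta\in\operatorname{int}\mathcal A$ in the fiber of $\alpha$ has $\delta=z_r(\beta)-z_r(\alpha)>0$. By Assumption 3, $z_{\le r}$ has a continuous local right inverse through $\beta$. So for large $K$ in the subsequence there are $\beta_K\in\mathcal A$ with
$$z_j(\beta_K)=z_j(\alpha_K)+\delta(\rho_r/\rho_j)^Kv_j\qquad(j\le r),$$
because the right side tends to $z_j(\beta)$. It follows that $\rho_r^{-K}\Lambda^K(z(\beta_K)-z(\alpha_K))\to\delta v$. By (5),
$$\rho_r^{-K}\big(\varphi_K(\beta_K)-\varphi_K(\alpha_K)\big)\to\delta Cv<0.$$
This contradicts the efficiency of $\alpha_K$.

Finally, at an interior point of $\mathcal A$, a local right inverse lets us increase $z_r$ within the fiber. Hence $S^+\subseteq\partial\mathcal A$. ∎

### B.3 Proof of Theorem 2

*Part 1.* Here $z=\psi$. Define
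$$W(u,t)=\{\beta:z_{<r}(\beta)=u,\ z_r(\beta)\ge t\},\qquad D(a,u,t)=\operatorname{dist}(a,W(u,t)).$$
The sets $W(u,t)$ are closed and nonempty. For bounded $(a,u,t)$, their nearest points to $a$ stay bounded. The map $\beta\mapsto\psi^{-1}(\psi(\beta)+(u'-u,t'-t,0))$ sends $W(u,t)$ to $W(u',t')$, and $\psi^{-1}$ is locally Lipschitz. Hence $D$ is locally Lipschitz.

Let $N$ be the set of $(a,u,t)$ for which the nearest point is not unique. It is $\sigma$-compact, since having two nearest points at least $1/k$ apart is a closed condition. For fixed $(u,t)$, its section in $a$ is null: a distance function is differentiable almost everywhere, and the nearest point is unique wherever it is differentiable.

By Fubini's theorem, the section of $N$ in $t$ is null for almost every $(a,u)$. Locally Lipschitz maps of $\mathbb R$ preserve null sets. Therefore the $\sigma$-compact set
$$N'=\{(a,u,D(a,u,t)):(a,u,t)\in N\}$$
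is null.

Fix $(a,u,R)\notin N'$ such that the fiber over $u$ meets $\mathcal A$. This fiber contains a point of $S^+$, namely any maximizer of $z_r$ on its intersection with $\mathcal A$. Let $\alpha$ be any point of $S^+$ in the fiber, and put $t=z_r(\alpha)$. The open ball misses $\{z_{<r}=u,\ z_r>t\}$, so it also misses the closure $W(u,t)$. Thus $D(a,u,t)=R$, and hence $(a,u,t)\notin N$.

Consequently $W(u,t)\cap\mathcal A=\{\alpha\}$, which says that $\alpha\in S^-$. Since $S^-\subseteq S^+$ and $S^-$ has at most one point in each fiber, Fubini's theorem completes the proof.

*Part 2.* The set $Y=\psi(\mathcal A)$ is a strictly convex body. For quadratic $f$ it is a ball. In the other case it is a small sublevel set of $y\mapsto\|\psi^{-1}(y)-a\|^2$, whose Hessian at $\psi(a)$ is positive definite.

On each nonempty slice $\{y\in Y:y_{<r}=u\}$, the coordinate $y_r$ has a unique maximizer. Indeed, the midpoint of two maximizers would be interior and could be improved. Any other point of the slice has smaller $y_r$ than its midpoint with the maximizer, and that midpoint is interior. So $\psi(S^-)$ and $\psi(S^+)$ both equal the set of these maximizers.

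By Theorem 1, $S^-$ is the limit of the Pareto sets, and hence is compact. The map $z_{<r}$ is a continuous bijection from $S^-$ onto a convex body in $\mathbb R^{r-1}$, so it is a homeomorphism. ∎

### B.4 Proof of Theorem 3

Here $z=\mathrm{id}$, and the maximizers found in Section B.3 form $S$. We identify $a+Ru$ with $u$ and take $K$ large.

*Step 1: points of $S$ are near efficient points.* Let $u$ weakly dominate $x\in S$, and put $w=u-x$. Since $x_{>r}=0$ and $x_r\ge0$, Lemma 3 gives $\langle x,w\rangle\ge-B\theta^K\|w\|$. Also $\|u\|\le1=\|x\|$ gives $\|w\|^2\le-2\langle x,w\rangle$. Hence $\|u-x\|=O(\theta^K)$. We can choose $u$ efficient.

*Step 2: efficient points are near $S$.* Let $u$ be efficient, and let $C'$ be the matrix $C_K(\alpha,\alpha)$ at that point. The Fritz John conditions give $\gamma\ge0$ and $\lambda\ge0$, not both zero, with
$$\Lambda^KC'^\top\gamma+\lambda u=0,\qquad\lambda(1-\|u\|)=0.$$
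Every entry of $C'v$ is at most $-b$, which excludes $\lambda=0$. After rescaling $\gamma$, we have $\|u\|=1$ and $y:=\Lambda^{-K}u=-C'^\top\gamma$. Since $\langle y,v\rangle\ge b\|\gamma\|_1$ and $\|y\|\le B\|\gamma\|_1$,
$$\langle y,v\rangle\ge b\|y\|>0. \tag{6}$$

As $v_{>r}=0$, this gives $\|y\|\le B\|y_{\le r}\|\le B\rho_r^{-K}$, and so $\|u_{>r}\|\le B\theta^K$. It also gives $y_r\ge-\|v\|\|y_{<r}\|$, and so $u_r\ge-B\theta^K$. Setting $u_{>r}$ and the negative part of $u_r$ to zero, and then normalizing, moves $u$ by $O(\theta^K)$ into $S$.

*Step 3: the lower bound from $\rho_r/\rho_{r-1}$.* Let $r\ge2$ and $x=-\operatorname{sign}(v_{r-1})e_{r-1}\in S$. For every efficient $u$, (6) gives
$$0<\langle u,\Lambda^{-K}v\rangle\le-|v_{r-1}|\rho_{r-1}^{-K}+\|u-x\|\,\|v\|\rho_r^{-K}.$$
Hence $\|u-x\|\ge b(\rho_r/\rho_{r-1})^K$.

*Step 4: the lower bound from $\rho_{r+1}/\rho_r$.* By minimality of $r$ and separation, the convex hull of the rows of $C_{<r}$ contains $0$. By Carathéodory's theorem, some set $I$ of $r$ rows has the same property. For $r=1$, take any single row. The subfamily $F_I$ satisfies Assumptions 1 and 2 and has type $(r,1)$.

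Choose a point that is efficient for this subfamily and weakly dominates $e_r$ in its objectives. Replace it by a point $u$ that weakly dominates it and is efficient for the full family. The objective values in $I$ do not change, so $u$ is efficient for both families.

Step 1 for the subfamily gives $u\to e_r$. Hence $\tilde y=\rho_r^K\Lambda^{-K}u$ satisfies $\tilde y_{\le r}\to e_r$. Step 2 for the subfamily gives $\tilde y=-(C'_I)^\top\gamma_K$, where $C'_I\to C_I$. The matrix $C_{I,\le r}$ is invertible, so $\gamma_K$ tends to a nonzero vector orthogonal to columns $1,\dots,r-1$ of $C_I$. By Assumption 2, this vector is not orthogonal to column $r+1$.

Thus $\tilde y_{r+1}$ has a nonzero limit, and $|u_{r+1}|\ge b(\rho_{r+1}/\rho_r)^K$. This coordinate vanishes on $S$. ∎

### B.5 Proof of Theorem 4

Each minor is a nonzero polynomial in the entries of $C$, so Assumption 2 holds almost surely. We use the following count (Wendel, 1962; Cover, 1965). Given $m\ge j$ vectors in $\mathbb R^j$, any $j$ of which are independent, exactly $2\sum_{k<j}\binom{m-1}{k}$ of the $2^m$ sign choices place the signed vectors in an open half-space through the origin.

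The law of $C$ is invariant under changing the sign of any row. Therefore
$$\Pr(r\le j)=2^{1-m}\sum_{k<j}\binom{m-1}{k}.$$
Replacing $C$ by $-C$ preserves $r$ and reverses $s$, so both signs are equally likely given $r$. ∎

### B.6 Proof of Theorem 5

By minimality of $r$ and separation, the compact set over which $\kappa$ is a minimum is nonempty. On it, $(C^\top\gamma)_r=\gamma^\top Cv<0$. Hence $\kappa>0$. Let $\gamma^*$ be a minimizer.

Since $\mathcal A$ is compact and $X_r$ is continuous, it suffices to show that $\rho_r^{-K}d_K(\alpha_K)\to-\kappa X_r(\alpha)$ whenever $\alpha_K\to\alpha$ along a subsequence. Write $C'=C_K(\alpha_K,\alpha_K)$. By (5), uniformly in $\gamma\in\Delta$,
$$\rho_r^{-K}D\varphi_K(\alpha_K)^\top\gamma=\sum_{j\le r}(\rho_j/\rho_r)^K(C'^\top\gamma)_j\nabla z_j(\alpha_K)+o(1). \tag{7}$$

We first construct weights that attain the claimed limit. Write
$$-\kappa X_r(\alpha)=-\kappa\nabla z_r(\alpha)+\sum_{j<r}c_j\nabla z_j(\alpha).$$
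By Lemma 1, there is $\eta>0$ such that $\max_i(C'_{<r}u)_i\ge\eta\|u\|$ for all $u$ and all large $K$. Equivalently, the convex hull of the rows of $C'_{<r}$ contains the ball of radius $\eta$ around $0$.

The vectors $x_K=(c_j(\rho_r/\rho_j)^K)_{j<r}$ and $x'_K=(C'^\top\gamma^*)_{<r}$ tend to zero. Put $\varepsilon_K=1/K+(\|x_K\|+\|x'_K\|)/\eta$. For large $K$, choose $\gamma'_K\in\Delta$ with
$$(C'^\top\gamma'_K)_{<r}=\frac{x_K-(1-\varepsilon_K)x'_K}{\varepsilon_K},$$
which is possible because the right side has norm at most $\eta$. The weights $\gamma_K=(1-\varepsilon_K)\gamma^*+\varepsilon_K\gamma'_K$ tend to $\gamma^*$ and satisfy $(C'^\top\gamma_K)_{<r}=x_K$. For $r=1$, simply take $\gamma_K=\gamma^*$. With these weights, (7) tends to $-\kappa X_r(\alpha)$. Thus
$$\limsup_K\|\rho_r^{-K}d_K(\alpha_K)\|\le\kappa\|X_r(\alpha)\|. \tag{8}$$

Now insert weights that produce $d_K(\alpha_K)$ into (7). By (8) and Assumption 3, all coefficients in (7) are bounded. Every cluster point $\gamma$ of these weights therefore has $(C^\top\gamma)_{<r}=0$, and so $(C^\top\gamma)_r\le-\kappa$. It follows that every cluster point of $\rho_r^{-K}d_K(\alpha_K)$ has the form $-\kappa'X_r(\alpha)+h$, with $\kappa'\ge\kappa$ and $h\perp X_r(\alpha)$. Since $X_r(\alpha)\ne0$, (8) forces $\kappa'=\kappa$ and $h=0$. ∎

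### B.7 Proof of Theorem 6

The map $z$ is Lipschitz on $\mathcal A$. If $\beta\in\mathcal A$ weakly dominates $\alpha_0$, then (5) and Lemma 3 give
$$g_K(\beta)\le B\rho_r^K\|\beta-\alpha_0\|,\qquad|z_1(\beta)-z_1(\alpha_0)|\le B\tau_K\|\beta-\alpha_0\|. \tag{9}$$
In particular, $g_K^*=O(\rho_r^K)$. In the same way, a conflict-free step $h$ at $\alpha\in\mathcal A$ satisfies
$$|\langle\nabla z_j(\alpha),h\rangle|\le B(\rho_r/\rho_j)^K\|h\|\qquad(j<r). \tag{10}$$

*Part 2.* By Lemma 2, there is a constant $M>0$ with $\|\nabla^2\varphi_{K,i}\|\le M\rho_1^K$ on $\mathcal A$. Take $\nu=1/(M\rho_1^K)$. By Theorem 5, $\|d_K\|=\Theta(\rho_r^K)$ uniformly on $\mathcal A$. Each step has length $O(\tau_K)$, so the first $\lfloor b/\tau_K\rfloor$ iterates stay in $\mathcal A$.

Each step lowers every objective by at least $\nu\|d_K\|^2/2\ge b\tau_K\rho_r^K$. Together with $g_K^*=O(\rho_r^K)$, this proves part 2. Taking $T=\lfloor b/\tau_K\rfloor$ and using $\tau_K\to0$ also gives $g_K^*=\Theta(\rho_r^K)$.

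*Parts 1 and 3.* For part 1, let $Q=\{X_r(\alpha_0)/\|X_r(\alpha_0)\|\}$. For part 3, let $Q$ be the unit sphere of $\ker Dz_{<r}(\alpha_0)$. Choose $\zeta=\pm z_1$ so that its Hessian at $\alpha_0$ is positive on $Q$. By compactness, there are $c,\delta>0$ such that $e^\top\nabla^2\zeta(\beta)e\ge2c$ whenever $\|\beta-\alpha_0\|\le\delta$ and $e$ is a unit vector within $\delta$ of $Q$.

If $\mathcal A$ is small enough and $K$ is large, the direction of every nonzero step $h_t=\alpha_{t+1}-\alpha_t$ is within $\delta$ of $Q$. In part 1 this follows from Theorem 5 and the continuity of $X_r$. In part 3 it follows from (10) and the continuity of $Dz$. Taylor's theorem and (10) then give
$$\zeta(\alpha_{t+1})-\zeta(\alpha_t)\ge c\|h_t\|^2-B\tau_K\|h_t\|.$$

If $g_K(\alpha_T)\le0$, there is nothing to prove. Otherwise (9) applies to $\alpha_T$. Let $\ell=\sum_{t<T}\|h_t\|$. Summing over $t$ and using the Cauchy–Schwarz inequality, we get
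$$B\tau_K\ell\ge\zeta(\alpha_T)-\zeta(\alpha_0)\ge\frac{c\ell^2}{T}-B\tau_K\ell.$$
Hence $\ell=O(T\tau_K)$. By (9), $g_K(\alpha_T)\le B\rho_r^K\ell=O(T\tau_Kg_K^*)$. ∎
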